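# Does Token-Level Editing Preserve the Long Tail? A Minimax Scaling Law for Randomly Masked Text

Claude

*Autonomous unpublished manuscript*

## Abstract

Editing some tokens of human text has been proposed as a way to keep its long tail and avoid model collapse. We study this proposal when the edited tokens are part of the sequences being modeled. Each of $N$ real texts keeps a fixed random fraction $\alpha$ of its tokens. In every generation, a model with full support is retrained from scratch and infills all other tokens. The source is arbitrary, and error is measured on any set of texts whose $j$-th largest probability is at most $j^{-(1+b)}$.

For fixed $1/2\le\alpha<1$ and texts longer than a suitable multiple of $\log N$, we prove that the optimal worst-case error over all generations is

$$N^{-b/(2b+\gamma)},\qquad \gamma=\log_2(1+1/\alpha),$$

up to factors polynomial in the text length and in the logarithms of $N$ and the vocabulary size. Error therefore need not accumulate, but the scaling law deteriorates. For $b<1$, keeping the same fraction of whole texts achieves exponent $b/(1+b)$, and the gap does not close as the editing rate tends to zero. More generally, if masks are independent of the text and leave no text intact, the exponent is at most $b/(1+2b)$. Our upper bounds are information-theoretic, and masks chosen by model confidence are not covered.

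## 1 Introduction

Language models are increasingly trained on text that earlier models helped to write. Repeating this process can cause model collapse, in which rare content disappears first and errors grow with each generation (Shumailov et al., 2024).

Two remedies retain real data in different ways. The first keeps whole real samples next to the synthetic ones (Bertrand et al., 2024; Gerstgrasser et al., 2024). The second, due to Zhu et al. (2025), keeps real tokens inside each sample and lets a model resample the others. Zhu et al. argue that such semi-synthetic data retains the coverage of human text. They support this with a linear regression analysis in which editing costs a constant factor.

That analysis edits labels and leaves inputs untouched. In text, an edited token is also context for other tokens, and a long text is almost never left whole. This raises two questions. **(Q1)** Can a constant fraction of every text be rewritten forever without error accumulating? **(Q2)** Does editing protect the long tail as well as keeping whole texts does?

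We answer both for masks drawn once, independently of the text, and for learners that retrain from scratch and output models with full support. The answer to Q1 is yes, for every source, when each token is kept independently with probability $\alpha\ge1/2$. The answer to Q2 is no, and we find the exact worst-case loss in the exponent.

The table gives the exponent $\eta$ in the optimal error $N^{-\eta+o(1)}$. Here $\alpha$ and $b$ are fixed, the text length is at least $C_{\alpha,b}\log N$, and both the length and the logarithm of the vocabulary size are $N^{o(1)}$.

| Real data retained | Exponent | At $b=1/2$, $\alpha=7/8$ |
|---|---|---|
| A fraction $\alpha$ of whole texts, for $b<1$ | at least $b/(1+b)$ | $\ge 1/3$ |
| Any mask law that leaves no text intact | at most $b/(1+2b)$ | $\le 1/4$ |
| Each token with probability $\alpha\in[1/2,1)$ | exactly $b/(2b+\gamma)$ | $\approx 0.238$ |

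**Contributions.**

- We give a condition, valid for every source, under which retraining forgets a rare text. For every text-independent mask law, we show that only intact texts can lift the exponent above $b/(1+2b)$ (§3).
- We prove the scaling law for token editing (§4). For $\alpha\ge1/2$, one learner attains it for all sources, test sets and generations, without knowing which tokens are real. A matching lower bound holds for every learner of the kind described above.

## 2 Background

In linear regression with $T$ samples in dimension $d$, replacing all labels for $n$ generations gives test error $n\sigma^2d/(T-d-1)$ (Dohmatob et al., 2024a). Accumulating data replaces the factor $n$ by a constant (Gerstgrasser et al., 2024). Zhu et al. (2025) state the constant $2$ for edits on disjoint sets of labels.

For heavy-tailed data, the central quantity is the scaling exponent. With frequencies $j^{-(1+b)}$, the memorizing learner of Hutter (2021) has error of order $N^{-b/(1+b)}$. Dohmatob et al. (2024b) show that synthetic data can change this law by cutting off the tail. We ask the same question of semi-synthetic data.

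Our analysis leads to lossy population recovery, the problem of estimating string probabilities from samples with erased coordinates (Dvir et al., 2012). For $\alpha\ge1/2$, one probability can be estimated with error $N^{-1/2}$ (Dvir et al., 2012; Polyanskiy et al., 2017). Treating $k$ strings separately gives total error $k/\sqrt N$, and hence only the exponent $b/(2b+2)$. The sharp law requires estimating them jointly. Appendix B gives further comparisons and the origins of our tools.

## 3 Tail Collapse Under Editing

### 3.1 Retraining on Edited Text

**Notation and Preliminaries.** A text is a string in $V^L$, where $2\le|V|<\infty$. The real corpus $Z_0=(X_1,\dots,X_N)$ consists of independent samples from an arbitrary source $P$.

Sets $S_1,\dots,S_N\subseteq[L]$ are drawn once, independently of each other and of the corpus, from a *mask law*. The tokens of $X_i$ at positions in $S_i$ are its *anchors*. Write $Y_i=(S_i,(X_i)_{S_i})$ and $Y=(Y_1,\dots,Y_N)$. Two mask laws retain the same expected number of tokens:

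- *Text mixing:* $S_i=[L]$ with probability $\alpha$, and $S_i=\emptyset$ otherwise.
- *Token editing:* each position belongs to $S_i$ independently with probability $\alpha$.

Throughout,

$$\beta=1-\alpha,\qquad \gamma=\log_2(1+1/\alpha),\qquad \Lambda=L\ln\big((2L+1)|V|\big)+\ln N .$$

The constant $C$ is absolute, and the positive constants $c_b,C_b$ depend only on $b$.

**Iterative Editing Process.** A *learner* is a fixed, possibly randomized map from corpora to distributions on $V^L$. It sees neither the masks nor earlier models. It is *smooth* if its outputs always have full support, as softmax models do. For $n=0,1,2,\dots$:

1. The learner is trained on $Z_n$ and returns a model $Q_n$.
2. The $i$-th text of $Z_{n+1}$ is drawn from $Q_n$ conditioned on the anchors $Y_i$, independently over $i$.

**Test Error.** For a test set $A\subseteq V^L$, define

$$E_{test}(Q)=\sum_{x\in A}\min\{P(x),\,|Q(x)-P(x)|\}.$$

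This is the relative error of the model on each test text, capped at one and weighted by the real frequency of that text. For $A=V^L$ it lies between $\mathrm{TV}(P,Q)$ and $2\,\mathrm{TV}(P,Q)$.

For $b>0$, call $A$ *$b$-Zipf* for $P$ if the $j$-th largest of the numbers $P(x)$, $x\in A$, is at most $j^{-(1+b)}$ for every $j$. One may think of $A$ as a collection of facts. Nothing is assumed about the rest of the language.

### 3.2 Why Does Editing Lose Rare Texts?

The first model sees the entire real corpus, so synthetic tokens initially carry information beyond the anchors. That information is eventually lost.

**Lemma 1.** *For every mask law and smooth learner, there is a randomized map $Y\mapsto Q_\infty$, not depending on $P$, such that the law of $Q_n$ converges in total variation to that of $Q_\infty$. The same holds if step 2 is replaced by any fixed editor that keeps the anchors and gives every completion of the corpus positive probability.*

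All our lower bounds use the process only through this lemma. They therefore also cover resampling the masked tokens in a single left-to-right forward pass, without truncation.

**Finding I: A rare text needs copies that editing would leave unchanged.** Let $u(x)=\mathbb E_S\,P(X=x\mid X_S=x_S)$. This is the probability that a perfect model restores $x$ from its anchors.

**Proposition 2.** *Fix any mask law, smooth learner and source $P$, and let $0<P(x)\le1/2$. Let $P^{-x}$ be $P$ conditioned on $X\ne x$. The laws of $Q_\infty$ under $P$ and under $P^{-x}$ are within total variation distance $\sqrt{2NP(x)u(x)}$.*

When $NP(x)u(x)$ is small, late models behave as though $x$ had never been written. Text mixing has $u(x)\ge\alpha$. Token editing can make $u(x)$ exponentially small: for independent tokens, $u(x)=\prod_t(\alpha+\beta P(X_t=x_t))$.

**Finding II: No mask design substitutes for intact texts.**

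**Theorem 3.** *Fix any mask law, and let $\rho=\Pr(S_i=[L])$.*

*(a) Suppose $2^{L-1}\ge8LN$. For every $b>0$ and every smooth learner, there are a source and a $b$-Zipf test set with*

$$\lim_{n\to\infty}\mathbb E\,E_{test}(Q_n)\ge c_b\min\big\{(\rho N)^{-b/(1+b)},\ (LN)^{-b/(1+2b)}\big\}.$$

*(b) If $\rho>0$, there is a smooth learner such that, for every $b\in(0,1)$, every source, every $b$-Zipf test set and every $n$,*

$$\mathbb E\,E_{test}(Q_n)\le C_b\big(\Lambda/(\rho N)\big)^{b/(1+b)}.$$

When $\rho=0$, the first term in (a) is read as infinite. This case includes masks that release just one token of each text. The obstruction is that a rare text can be confused with more frequent texts that differ from it in a single token.

## 4 The Scaling Law of Token-Level Editing

### 4.1 Method

Fix a prior $\pi$ on distributions over $V^L$. The *posterior-sampling learner* treats its corpus as real and draws a model from

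$$\pi(dQ\mid Z)\propto\pi(dQ)\prod_{i=1}^NQ(Z^{(i)}),$$

where $Z^{(i)}$ is the $i$-th text of $Z$. All learners in our upper bounds have this form.

### 4.2 Theoretical Analysis

Lemma 1 says that a smooth learner ultimately does no better than an estimator that sees only the anchors. The next lemma is a converse, up to a constant, and it holds at every generation.

**Lemma 4.** *Fix any mask law and a continuous metric $d$ on the distributions over $V^L$. Suppose a distribution-valued estimator $\hat P(Y)$ satisfies $\mathbb E_P\,d(\hat P,P)^2\le\varepsilon^2$ for every $P$, where $\varepsilon>0$.*

*(a) For every prior $\pi$, if $P\sim\pi$, posterior sampling satisfies $\mathbb E\,d(Q_n,P)\le2\varepsilon$ for all $n$.*

*(b) There is a prior for which posterior sampling is smooth and $\mathbb E_P\,d(Q_n,P)\le7\varepsilon$ for all $P$ and all $n$.*

It remains to estimate many text probabilities from the anchors of token editing. For $x\in V^L$ and $\lambda\in[0,1]^L$, consider the following statistic of one masked text:

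$$g_{x,\lambda}=\prod_{t=1}^L\Big[\lambda_t+\frac{\mathbf 1\{t\in S\}}{\alpha}\big(\mathbf 1\{X_t=x_t\}-\lambda_t\big)\Big].\tag{1}$$

Given $X$, its factors are independent with means $\mathbf 1\{X_t=x_t\}$. Thus $\mathbb E\,g_{x,\lambda}=P(x)$ for every $\lambda$. The main step is to choose the vectors $\lambda$ jointly over a set of texts. Let $\Gamma=\{0,\frac1{2L},\frac2{2L},\dots,1\}$.

**Lemma 5.** *Consider token editing with $1/2\le\alpha<1$. For every nonempty $A\subseteq V^L$, there are vectors $\lambda^A(x)\in\Gamma^L$, $x\in A$, such that for every value of $X$,*

$$\sum_{x\in A}\mathbb E\big[g_{x,\lambda^A(x)}^2\mid X\big]\le e\,|A|^{\gamma-1}.$$

This bound does not depend on the length, the vocabulary or the way the texts overlap.

### 4.3 Test Error Under Token Editing

**Theorem 6 (upper bound).** *Consider token editing with $1/2\le\alpha<1$. There is a smooth learner, depending only on $V,L,N,\alpha$, such that for every source $P$ and every generation $n$,*

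$$\mathbb E\max_{A\ne\emptyset}\ \frac1{|A|^{\gamma/2}}\sum_{x\in A}|Q_n(x)-P(x)|\le C\sqrt{\frac\Lambda N}.\tag{2}$$

*Consequently, for every $b>0$ and every $b$-Zipf test set,*

$$\sup_{n\ge0}\ \mathbb E\,E_{test}(Q_n)\le C_b\Big(\frac\Lambda N\Big)^{b/(2b+\gamma)}.\tag{3}$$

*Inequality (2) also holds for posterior sampling with any prior, when $P$ is drawn from that prior.*

**Theorem 7 (lower bound).** *Consider token editing with $0<\alpha<1$. Let $b>0$ and $N\ge2$, and fix any smooth learner.*

*(a) If $L\ge C_b\,\beta^{-1}\ln(N/\beta)$, there are a source and a $b$-Zipf test set with*

$$\lim_{n\to\infty}\mathbb E\,E_{test}(Q_n)\ge\frac{c_b}{\sqrt{\ln(N/\beta)}}\Big(\frac\beta N\Big)^{b/(2b+\gamma)}.\tag{4}$$

*(b) If $L\ge2+\log_2N$, there is a source for which $A=V^L$ is itself $b$-Zipf and*

$$\lim_{n\to\infty}\mathbb E\,E_{test}(Q_n)\ge\frac{c_b}{\sqrt{\ln N}}\,N^{-b/(b+\gamma)}.$$

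The exponents in (3) and (4) agree. Compared with text mixing, the denominator rises from $1+b$ to $\gamma+2b$ for two reasons. Test texts can be confused with one another, which turns $1$ into $\gamma$. They can also be confused with frequent texts outside the test set, which turns $b$ into $2b$. The second effect persists at every fixed positive editing rate. Part (b) shows that the first remains even if the entire source obeys the Zipf bound.

## 5 Conclusion

With independent random masks, up to half of the tokens can be rewritten in every generation while the error stays bounded by a quantity that vanishes with the corpus size. The worst-case cost is a smaller scaling exponent, $b/(2b+\gamma)$. When the aim is to protect rare content with $b<1$, a fixed budget of real tokens gives a polynomially better guarantee if it is spent on whole texts.

## A Proof

We repeatedly use a consequence of $\mathrm{KL}\le\chi^2$ and Pinsker's inequality.

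**Fact.** If the laws of $Y_1$ under two sources have $\chi^2$-divergence at most $\delta$, the laws of $Y$ are within total variation distance $\sqrt{N\delta/2}$. In particular, if $N\delta\le1/2$, the two error probabilities of any test based on $Y$ sum to at least $1/2$.

We label two tokens of $V$ by $0$ and $1$.

### A.1 Proofs of Lemma 1 and Proposition 2

Given $Y$, the sequence $(Z_n)$ is a time-homogeneous Markov chain on the finite set of corpora that agree with $Y$. Its transition probabilities are positive and do not depend on $P$. It therefore converges to a unique stationary law determined by $Y$. Applying the learner to a sample from this law defines $Q_\infty$. This proves Lemma 1.

For Proposition 2, write $p=P(x)$, so that $P^{-x}-P=\frac p{1-p}(P-\delta_x)$. The $\chi^2$-divergence of the law of $Y_1$ under $P^{-x}$ from its law under $P$ equals

$$\Big(\frac p{1-p}\Big)^2\Big(\mathbb E_S\frac1{P(X_S=x_S)}-1\Big)\le4p\,u(x).$$

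The Fact and Lemma 1 complete the proof. ∎

### A.2 Proof of Lemma 4

**Part (a).** Let $P\sim\pi$ and condition on $Y$. The masks are independent of $(P,Z_0)$, so the law of $P$ given $(Z_0,Y)$ is $\pi(\cdot\mid Z_0)$. The law of $Z_0$ given $(P,Y)$ is the infilling law of the model $P$. Hence

$$W_0=P,\quad W_1=Z_0,\quad W_2=Q_0,\quad W_3=Z_1,\quad\dots$$

is a Gibbs sampler started in equilibrium. In particular, $(Q_n,Y)$ has the same law as $(P,Y)$. The triangle inequality through $\hat P(Y)$ gives (a).

**A bound over all generations.** For a finitely supported $\pi$, we claim that

$$\sum_P\pi(P)\sup_n\mathbb E_P\,d(Q_n,P)\le3\varepsilon.\tag{5}$$

Continue to condition on $Y$, and put $\phi(Q)=d(Q,\hat P(Y))$. Let $K$ be the operator $(K\phi)(Z)=\mathbb E[\phi(W_0)\mid W_1=Z]$. Its adjoint $K^*$ is conditional expectation in the other direction. Let $R_j$ be the alternating product of $j$ factors $K$ and $K^*$, with $K$ applied first.

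By the Markov property, $m_j=\mathbb E[\phi(W_0)\mid W_j]=(R_j\phi)(W_j)$ is a reversed martingale. Moreover, for $j\ge1$,

$$\mathbb E[m_j\mid W_0]=(R_j^*R_j\phi)(W_0)=((K^*K)^j\phi)(W_0)=\mathbb E[\phi(Q_{j-1})\mid W_0].$$

Doob's $L^2$ inequality now gives

$$\mathbb E\sup_n\mathbb E[\phi(Q_n)\mid W_0]\le\mathbb E\sup_jm_j\le2\big(\mathbb E\,\phi(W_0)^2\big)^{1/2}.$$

After averaging over $Y$, the right side is at most $2\varepsilon$. Adding $\mathbb E\,d(\hat P,P)\le\varepsilon$ proves (5).

**Part (b).** By compactness, there is a finite set $\mathcal P_0$ of full-support distributions such that every $P$ has some $P_0\in\mathcal P_0$ with

$$d(P,P_0)+N\,\mathrm{TV}(P,P_0)\max d\le\varepsilon.$$

Coupling the real corpora shows that the risks at $P$ and $P_0$ differ by at most $\varepsilon$, for any learner and generation. It suffices to obtain risk $6\varepsilon$ on $\mathcal P_0$.

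For a distribution $w$ on $\mathcal P_0$, let $\pi_w$ be the average of $w$ and the uniform distribution. Let $r_H(P,w)=\max_{n\le H}\mathbb E_P\,d(Q_n,P)$ for the learner with prior $\pi_w$. This is continuous in $w$.

Map $w$ to the set of distributions supported on the maximizers of $r_H(\cdot,w)$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $w_H$. By (5),

$$\max_{P\in\mathcal P_0}r_H(P,w_H)=\sum_Pw_H(P)\,r_H(P,w_H)\le2\sum_P\pi_{w_H}(P)\,r_H(P,w_H)\le6\varepsilon.$$

Let $w$ be a limit point of $(w_H)$ as $H\to\infty$. By continuity at each fixed $n$, the prior $\pi_w$ has risk at most $6\varepsilon$ on $\mathcal P_0$ for all $n$. Its learner is smooth. ∎

### A.3 Proof of Theorem 3

**Part (a).** Set

$$k=\Big\lceil\max\big\{(8LN)^{1/(1+2b)},(4\rho N)^{1/(1+b)}\big\}\Big\rceil,\qquad M=k^{-b}/2.$$

Since $k\le8LN\le2^{L-1}$, we can choose a set $A=\{x_1,\dots,x_k\}$ of binary texts of even weight.

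For $\xi\in\{\pm1\}^k$, define a source as follows. Choose $j$ uniformly. Output $x_j$ with probability $M(1+\xi_j/2)$, and otherwise output $x_j$ with one uniformly chosen bit flipped. Flipped texts have odd weight, so $P_\xi(x_j)=M(1+\xi_j/2)/k$ and $A$ is $b$-Zipf.

We bound the divergence caused by changing one sign $\xi_j$. Revealing the chosen index can only increase it. Condition on the index being $j$ and on a mask that omits $J$ positions.

- The observation that agrees with $x_j$ has probability at least $M/2+J/(4L)$, and this probability changes by at most $M$. It contributes at most $2M$ if $J=0$, and at most $4LM^2$ otherwise.
- Each of the at most $L$ other observations has probability at least $1/(4L)$, which changes by $M/L$. Together they contribute at most $4M^2$.

Therefore

$$\chi^2\le\frac{8LM^2+2\rho M}{k}=2Lk^{-1-2b}+\rho k^{-1-b}\le\frac1{2N}.$$

Draw $\xi$ uniformly, and guess $\xi_j$ by comparing $Q_\infty(x_j)$ with $M/k$. By the Fact, each guess is wrong with probability at least $1/4$. Each wrong guess contributes at least $M/(2k)$ to the test error. Some $\xi$ thus has $\mathbb E\,E_{test}(Q_\infty)\ge M/8$, and Lemma 1 gives (a).

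**Part (b).** Use the metric $d(Q,P)=\max_x|\sqrt{Q(x)}-\sqrt{P(x)}|$. Let $\hat p(x)$ be the fraction of indices with $S_i=[L]$ and $X_i=x$. The binary divergence satisfies $\mathrm{KL}(a\|a')\ge(\sqrt a-\sqrt{a'})^2$, so Chernoff's bound gives

$$\Pr\big(|\sqrt{\hat p(x)}-\sqrt{\rho P(x)}|>t\big)\le2e^{-Nt^2}.$$

A union bound and integration give

$$\mathbb E\,d(\hat p/\rho,P)^2\le\frac{1+\ln(2|V|^L)}{\rho N}\le\frac{2\Lambda}{\rho N}.$$

Replacing $\hat p/\rho$ by a nearest distribution at most doubles the distance. Lemma 4 then gives a smooth learner with $\mathbb E\,d(Q_n,P)\le C\sqrt{\Lambda/(\rho N)}$.

Write $d=d(Q,P)$. Considering the cases $d\le\sqrt{P(x)}$ and $d>\sqrt{P(x)}$ shows that $\min\{P(x),|Q(x)-P(x)|\}\le3d\sqrt{P(x)}$. Splitting a $b$-Zipf set at rank $k$ yields

$$E_{test}(Q)\le\frac{6d}{1-b}\,k^{(1-b)/2}+\frac{k^{-b}}b.$$

If $\rho N\ge\Lambda$, take $k=\lceil(\rho N/\Lambda)^{1/(1+b)}\rceil$. Otherwise use $E_{test}\le1$. ∎

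### A.4 Proof of Lemma 5

Put

$$r=\beta/\alpha\in(0,1],\qquad\theta=\gamma-1=\log_2(1+r/2)\in(0,1),\qquad p=\frac1{1-\theta}.$$

Define $\varphi(q)=q+rq(1-q)$ and $\psi=\varphi^p$. Then $\psi(0)=0$, $\psi(1/2)=1/2$ and $\psi(1)=1$.

**Step 1: $\psi(q)+\psi(1-q)\le1$ on $[0,1]$.** Let $F(y)=\psi(\frac{1+y}2)+\psi(\frac{1-y}2)$, so that $F(0)=F(1)=1$. With $\kappa=r/(2+r)$,

$$\varphi\Big(\frac{1\pm y}2\Big)=\frac{2+r}4(1\pm y)(1\mp\kappa y),\qquad\varphi'\Big(\frac{1\pm y}2\Big)=1\mp ry.$$

For $0<y<1$, it follows that $F'(y)$ has the sign of

$$G(y)=(p-1)\big(\operatorname{artanh}y-\operatorname{artanh}\kappa y\big)-\operatorname{artanh}ry=\sum_{j\text{ odd}}\frac{c_j}j\,y^j,$$

where $c_j=(p-1)(1-\kappa^j)-r^j$. Since $\kappa,r\le1$, the sequence $c_j$ is nondecreasing.

If no $c_j$ is positive, then $G\le0$. Otherwise let $j_0$ be the first odd index with $c_{j_0}>0$. Every term of the series for $G(y)/y^{j_0}$ is then nondecreasing in $y$. In either case, $F'$ never passes from positive to negative. Hence $F\le\max\{F(0),F(1)\}=1$.

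**Step 2: $\sum_i\psi(q_i)\le1$ for every probability vector $q$.** We have $\psi(q)/q=\big(q^\theta(1+r-rq)\big)^p$. On $(0,1/2]$, the logarithmic derivative of the expression in parentheses is

$$\frac\theta q-\frac r{1+r-rq}\ge2\theta-\frac r{1+r/2}\ge0,$$

because $\log_2(1+a)\ge a/(1+a)$ for $a\ge0$. So $\psi(q)/q$ is nondecreasing there, and it equals $1$ at $q=1/2$.

If every $q_i\le1/2$, then $\sum_i\psi(q_i)\le\sum_iq_i=1$. If $q_1>1/2$, the same monotonicity gives $\sum_{i\ne1}\psi(q_i)\le\psi(1-q_1)$, and Step 1 applies.

**Step 3: choosing coefficients at one position.** Let $s$ be a probability vector on a nonempty set $I\subseteq V$. For $v\in V$, define

$$\Phi(\lambda,v)=\sum_{i\in I}s_i^\theta\big[\mathbf 1\{v=i\}+r(\mathbf 1\{v=i\}-\lambda_i)^2\big].$$

For any probability vector $q$ on $I$, Hölder's inequality and Step 2 give

$$\sum_{v\in I}q_v\Phi(q,v)=\sum_is_i^\theta\varphi(q_i)\le\Big(\sum_i\psi(q_i)\Big)^{1/p}\le1.$$

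The function $\sum_vq_v\Phi(\lambda,v)$ is convex in $\lambda$ and linear in $q$. By the minimax theorem, some probability vector $\lambda$ satisfies $\Phi(\lambda,v)\le1$ for all $v\in I$. For $v\notin I$, we also have $\Phi(\lambda,v)\le r\sum_i\lambda_i^2\le1$.

Round each $\lambda_i$ down to $\Gamma$. Only the term $i=v$ can increase, and it increases by at most $1/L$. Thus some $\lambda\in\Gamma^I$ satisfies

$$\Phi(\lambda,v)\le1+1/L\quad\text{for all }v\in V.\tag{6}$$

**Step 4: induction on the prefix tree.** Form the prefix tree of $A$, and let $k_a$ count the texts below a node $a$. At each internal node, apply Step 3 to the set $I$ of next tokens, with $s_i=k_{ai}/k_a$. Let $\lambda^A(x)$ list the coefficients along the path to $x$.

Given $X$, the factors of (1) are independent, and the $t$-th has second moment

$$\mathbf 1\{X_t=x_t\}+r(\mathbf 1\{X_t=x_t\}-\lambda_t)^2.$$

For a node $a$ of depth $t$, let $B_a$ be the sum, over texts below $a$, of the product of these moments at positions $t+1,\dots,L$. We claim that $B_a\le(1+1/L)^{L-t}k_a^\theta$.

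At a leaf, both sides equal $1$. If the claim holds at the children of $a$, then

$$B_a\le(1+1/L)^{L-t-1}\,k_a^\theta\,\Phi(\lambda,X_{t+1}),$$

and (6) proves it at $a$. At the root, the bound is at most $e|A|^\theta$. ∎

### A.5 Proof of Theorem 6

Let $d(Q,P)=\max_{A\ne\emptyset}|A|^{-\gamma/2}\sum_{x\in A}|Q(x)-P(x)|$. This is a continuous metric bounded by $2$. We construct an estimator with

$$\mathbb E_P\,d(\hat P,P)^2\le29^2\Lambda/N\quad\text{for every }P.\tag{7}$$

Let $B=\lceil8\Lambda\rceil\le9\Lambda$. If $B>N$, any estimator satisfies (7). Otherwise take $B$ disjoint blocks of $\lfloor N/B\rfloor\ge N/(2B)$ observations. For each $x\in V^L$ and $\lambda\in\Gamma^L$, let $\hat g_{x,\lambda}$ be a median of the block averages of $g_{x,\lambda}$.

Chebyshev's inequality within blocks and Hoeffding's inequality across blocks give

$$|\hat g_{x,\lambda}-P(x)|\le\sqrt{72\Lambda\,\mathbb E g_{x,\lambda}^2/N},$$

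except with probability $e^{-B/8}\le e^{-\Lambda}$. There are $e^\Lambda/N$ pairs $(x,\lambda)$, so all these bounds hold with probability at least $1-1/N$. On that event, Cauchy–Schwarz and Lemma 5 give

$$\sum_{x\in A}|\hat g_{x,\lambda^A(x)}-P(x)|\le14\sqrt{\Lambda|A|^\gamma/N}\quad\text{for all nonempty }A.\tag{8}$$

Let $\hat P$ be any distribution that satisfies (8) in place of $P$, or a fixed distribution if there is none. With probability at least $1-1/N$, we have $d(\hat P,P)\le28\sqrt{\Lambda/N}$. Since $d\le2$ always, (7) follows. Lemma 4 now gives (2), including its version for arbitrary priors.

For a $b$-Zipf set, splitting at rank $k$ gives

$$E_{test}(Q_n)\le k^{\gamma/2}d(Q_n,P)+k^{-b}/b.$$

If $N\ge\Lambda$, take $k=\lceil(N/\Lambda)^{1/(2b+\gamma)}\rceil$ to obtain (3). Otherwise use $E_{test}\le1$. ∎

### A.6 Proof of Theorem 7

**Step 1: a family of perturbations.** Let $m\ge1$ and $k=2^m$. For nonempty $T\subseteq[m]$ and $z\in\{0,1\}^m$, write $w_T(z)=(-1)^{\sum_{t\in T}z_t}$. Set

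$$D=\sum_{T\ne\emptyset}\alpha^{-|T|}=k^\gamma-1\ge\frac{k^\gamma}2,\qquad\sigma^2=\frac1{32m},\qquad a_T=\sigma\sqrt{\frac{\alpha^{-|T|}}D}.$$

For signs $\xi=(\xi_T)$, let $f_\xi=\sum_T\xi_Ta_Tw_T$. This function has mean $0$ and mean square $\sigma^2$ on the cube.

Let $\mathcal G=\{\xi:\|f_\xi\|_\infty\le1/2\}$. By Hoeffding's inequality, the fraction of sign vectors outside $\mathcal G$ is at most $2^{m+1}e^{-4m}<1/8$.

We will construct sources $P_\xi$, $\xi\in\mathcal G$, and distinct test texts $x_z$ with two properties:

1. $P_\xi(x_z)=M(1+f_\xi(z))/k$ for some $M>0$.
2. If $\xi,\xi'\in\mathcal G$ differ in one sign, their laws of $Y_1$ have $\chi^2$-divergence at most $1/(2N)$.

**Step 2: these properties force error $M\sigma/48$.** Draw $\xi$ uniformly from $\mathcal G$. Given $Y$, draw an independent posterior sample $\xi'$.

Fix $T$, and pair the sign vectors that differ only at $T$. The number of pairs contained in $\mathcal G$ is at least $3/8$ of the number of all sign vectors. Since $\xi'_T$ is a randomized function of $Y$, the Fact gives $\Pr(\xi'_T\ne\xi_T)\ge3/16$.

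Let $U$ be independent and uniform on the cube, and put $\Delta=f_\xi(U)-f_{\xi'}(U)$. Orthogonality gives

$$\mathbb E\Delta^2=\sum_T4a_T^2\Pr(\xi'_T\ne\xi_T)\ge\tfrac34\sigma^2.$$

A Rademacher sum of variance $\sigma^2$ has fourth moment at most $3\sigma^4$. Both $\xi$ and $\xi'$ are uniform on $\mathcal G$, so $\mathbb E\Delta^4\le16\cdot\frac87\cdot3\sigma^4\le55\sigma^4$. By Hölder's inequality,

$$\mathbb E|\Delta|\ge\frac{(\mathbb E\Delta^2)^{3/2}}{(\mathbb E\Delta^4)^{1/2}}\ge\frac\sigma{12}.$$

For any randomized estimator $\hat f$ based on $Y$, the pairs $(\hat f,\xi)$ and $(\hat f,\xi')$ have the same law. The triangle inequality gives $\mathbb E|\hat f(U)-f_\xi(U)|\ge\sigma/24$.

Take $\hat f(z)$ to be $kQ_\infty(x_z)/M-1$, clipped to $[-1/2,1/2]$. Then

$$\frac Mk|\hat f(z)-f_\xi(z)|\le2\min\{P_\xi(x_z),\,|Q_\infty(x_z)-P_\xi(x_z)|\}.$$

Summing over $z$ and using Lemma 1, we find some $\xi\in\mathcal G$ with

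$$\lim_n\mathbb E\,E_{test}(Q_n)\ge M\sigma/48.\tag{9}$$

**Step 3: part (a).** Let $m$ be the least integer with $k^{2b+\gamma}\ge N/\beta$. Then $1\le m\le2\log_2(N/\beta)$ and $k\le2(N/\beta)^{1/(2b+\gamma)}$.

Put $M=k^{-b}/2$, and let $h$ be the least integer with $\alpha^h\le M$. Since $h\le1+(bm+1)/\beta$, the length assumption ensures $m+h\le L$. Texts will consist of a prefix $z\in\{0,1\}^m$ and a suffix of $h$ bits, padded with zeros. Writing $e_i$ for the unit vectors, define

$$P_\xi(z,0^h)=\frac{M(1+f_\xi(z))}k,\qquad P_\xi(z,e_i)=\frac{1-M}{kh}\quad(1\le i\le h).$$

The texts $x_z=(z,0^h)$ form a $b$-Zipf set and satisfy property 1.

To check property 2, condition on a mask that keeps a set $S'$ of prefix positions and omits $J\sim\mathrm{Bin}(h,\beta)$ suffix positions. Observations with a $1$ in the suffix have the same probability under all $\xi$. Every other observation has probability at least $2^{-|S'|}(M+J/h)/2$. Changing $\xi_T$ alters this probability by $2^{1-|S'|}Ma_T$ in absolute value if $T\subseteq S'$, and leaves it unchanged otherwise. Hence

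$$\chi^2\le8M^2a_T^2\,\alpha^{|T|}\,\mathbb E\frac1{M+J/h}.$$

Separating the case $J=0$ gives

$$\mathbb E\frac1{M+J/h}\le\frac{\alpha^h}M+\mathbb E\frac{2h}{J+1}\le1+\frac2\beta\le\frac3\beta.$$

Therefore

$$\chi^2\le\frac{24M^2\sigma^2}{\beta D}\le\frac3{8\beta k^{2b+\gamma}}\le\frac1{2N}.$$

Substituting $M$ and $\sigma$ into (9) proves (4).

**Step 4: part (b).** Let $m$ be the least integer with $k^{b+\gamma}\ge N$, so that $1\le m\le1+\log_2N$. Put $M=(2k)^{-b}/3$. Using one suffix bit and padding with zeros, define

$$P_\xi(z,0)=M(1+f_\xi(z))/k,\qquad P_\xi(0^m,1)=1-M.$$

There are $k+1$ nonzero probabilities, and all but one are at most $3M/(2k)=(2k)^{-1-b}$. Thus $V^L$ is $b$-Zipf.

Revealing the suffix bit can only increase the divergence. The calculation in Step 3 then gives

$$\chi^2\le8Ma_T^2\alpha^{|T|}=\frac{8M\sigma^2}D\le\frac1{6k^{b+\gamma}}\le\frac1{2N}.$$

Since $k\le2N^{1/(b+\gamma)}$, inequality (9) proves (b). ∎

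## B More Related Work

Barzilai and Shamir (2025) prove consistency of iterated maximum likelihood under accumulation and regularity assumptions. Kanabar and Gastpar (2025) give minimax bounds for recursive estimation of discrete distributions. Bakshi and Chakraborty (2026) study next-token models that receive fresh real data. These analyses treat each training sample as either real or synthetic. Roberts et al. (2026) fit empirical scaling laws to corpora that contain both natural text and rewrites of it.

Moitra and Saks (2013) gave a polynomial-time algorithm for lossy population recovery at every fixed erasure rate. Polyanskiy et al. (2017) and De et al. (2017) sharpened its sample complexity for pointwise error. Lemma 5 concerns the total error over a set of strings, where the exponent $\gamma$ appears.

Several of our tools are borrowed.

- With $\lambda\equiv1$, statistic (1) is the unbiased estimator of Dvir et al. (2012). Its general factors are augmented inverse-probability weights (Robins et al., 1994).
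- The Gibbs sampler in Lemma 4 is the data augmentation chain of Tanner and Wong (1987). Griffiths and Kalish (2007) identified iterated Bayesian learning with Gibbs sampling. The maximal inequality follows Rota (1962).
- Obtaining a sharp exponent by induction from a two-point inequality is a familiar method on the cube. See Kane and Tao (2017).
- The median-of-means estimator and Assouad's method for lower bounds are standard.

## C Discussion

### C.1 How Does This Process Differ from ToEdit?

The ToEdit algorithm of Zhu et al. (2025) selects tokens by model confidence and resamples them in one forward pass. Our masks are independent of the text, and the same positions are resampled in every generation. Our upper bounds also require conditioning on anchors to both sides. The theorems therefore concern random masks, and they do not contradict the experiments reported for ToEdit.

### C.2 Why Must the Texts Be Long?

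Token editing leaves a text intact with probability $\alpha^L$. If $\alpha^L=N^{-o(1)}$ and $\Lambda=N^{o(1)}$, Theorem 3(b) recovers the exponent $b/(1+b)$ for $b<1$. At a fixed editing rate, a length of order $\log N$ is therefore needed for the loss in Theorem 7 to occur.

### C.3 What Remains Open?

For $\alpha<1/2$, Theorem 7 still holds, but we have no matching upper bound. The proof of Lemma 5 needs $\beta/\alpha\le1$, and the rate for a single string is known to change at the same point (Polyanskiy et al., 2017).

If the entire source is required to be $b$-Zipf, our results for $\alpha\ge1/2$ place the exponent between $b/(2b+\gamma)$ and $b/(b+\gamma)$ without determining it.

Finally, the worst-case prior in Theorem 6 comes from a fixed-point argument and gives no efficient algorithm. The lower bounds describe the limit over generations, and we do not bound how soon it is reached.
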